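\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\Rho}{\mathrm{P}}
\newcommand{\Vul}{\mathrm{Vul}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Self-Play Guarantee\\ in Multiplayer Games via Total Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy learned in self-play can lose much of its value when its training partners are replaced. MacQueen and Wright bounded this loss by $(n-1)\gamma+2\delta$ in any $n$-player game that lies within $\delta$ of a $(2n\delta,\gamma)$-subgame stable constant-sum polymatrix game. We prove their theorem, with the same hypotheses and constants, in a few lines from the definitions. The proof rests on one observation: in a constant-sum polymatrix game, the sum of the players' regrets is unaffected by correlation. It uses no auxiliary propositions, no best responses and no worst-case opponents. We also show that for $n\ge3$ neither the bound nor the threshold $2n\delta$ can be improved.
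\end{abstract}

\section{Introduction}

Self-play trains an agent against its own copies, but the agent is later judged against strangers. In two-player constant-sum games the change of opponent is harmless, because an equilibrium strategy secures the value of the game. With more players it can be costly, even though self-play has succeeded in games as large as six-player poker \citep{Brown-2019}.

\citet{MW-2023} found a structural condition that limits the cost. Suppose that the game is close to a network of two-player constant-sum games, and that approximate equilibria of the network are approximate equilibria on each edge. Their main result, Theorem~4.9, says that the marginals of any coarse correlated equilibrium (CCE) then lose little against arbitrary opponents. Their proof draws on four auxiliary propositions, and we know of no other proof.

Most of that proof deals with correlation. No-regret learners have low regret under their \emph{joint} distribution of play, whereas the deployed strategies are its \emph{marginals}. Consider Matching Pennies with stakes $\pm1$, where both players follow the same fair coin. By switching to a private coin, the matcher would gain $-1$ and the mismatcher would gain $+1$. If the players start from independent coins, both gains are $0$. Removing the correlation changes each player's regret, but it leaves the total unchanged.

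We base the proof on this invariance. One player tries an arbitrary deviation, while every other player ``deviates'' to their own marginal strategy. Under the marginals, the total regret is exactly the gain of that one player. Under the CCE, it is small. Since the two totals are equal, the gain is small.

The ingredients have a history. Total regret is the function of \citet{Nikaido-1955}, and summing regrets to reach Nash equilibrium is a familiar technique \citep{EvenDar-2009}. Convergence of no-regret play in constant-sum polymatrix games is due to \citet{DP-2009} and \citet{Cai-2011}. \citet{Cai-2016} showed that the marginals of a CCE in these games form a Nash equilibrium, using the fact that a deviator's payoff depends only on the marginals of the others; we use that idea too. Approximate versions were proved by \citet{Park-2023} through a linear program and by \citet{MW-2023} through a sum of best-response gaps. Deviating to one's own marginal appears in two-player arguments \citep{MacQueen-2023,Kalogiannis-2023}, and \citet{Ao-2022} let all players do so to show that regrets in zero-sum polymatrix games have a nonnegative sum. More recently, \citet{Li-2026} used distance to constant-sum polymatrix games to bound a different quantity, the change in best-response gap under subgame resolving. Our contribution is a direct proof of the vulnerability bound from a single evaluation of total regret, together with examples showing that its constants are optimal.

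After the definitions, we give the complete proof in Section~\ref{sec:proof} and compare it with the original. We then turn to tightness and to restricted sets of opponents. The proof of the main theorem does not depend on these later parts or on the appendices.

\section{Background}

\paragraph{Normal Form Games}
A game $G=(N,\Rho,u)$ has $n=|N|$ players. Player $i$ has a finite set $\Rho_i$ of pure strategies and a utility function $u_i$ on $\Rho=\prod_{k\in N}\Rho_k$. We write $S_i$ for the set of distributions on $\Rho_i$, and the subscript $-i$ refers to the players other than $i$, so that $S_{-i}=\prod_{k\neq i}S_k$. For a mixed profile $s$, the notation $\rho\sim s$ means that the coordinates $\rho_k\sim s_k$ are drawn independently. Utilities extend to mixed strategies by taking expectations.

\paragraph{Regret and Equilibria}
The \emph{regret} of player $k$ at $\rho$ for a deviation $t_k\in S_k$ is $u_k(t_k,\rho_{-k})-u_k(\rho)$. A distribution $\mu$ on $\Rho$ is an \emph{$\epsilon$-CCE} if
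\[
\E_{\rho\sim\mu}\bigl[u_k(t_k,\rho_{-k})-u_k(\rho)\bigr]\le\epsilon
\qquad\forall k\in N,\ t_k\in S_k,
\]
and a \emph{CCE} if this holds with $\epsilon=0$ \citep{Moulin-1978}. CCE model the outcomes of no-external-regret self-play. A mixed profile $s$ is an \emph{$\epsilon$-Nash equilibrium} if $u_k(t_k,s_{-k})-u_k(s)\le\epsilon$ for all $k$ and $t_k\in S_k$. By linearity, allowing only pure deviations gives the same definitions.

\section{Vulnerability}

Once training ends, an agent keeps only their own part of the joint distribution.

\begin{definition}[Marginal strategy]
For a distribution $\mu$ on $\Rho$, the \emph{marginal strategy} $s_i^\mu$ is the distribution of $\rho_i$ when $\rho\sim\mu$. We write $s^\mu=(s_i^\mu)_{i\in N}$.
\end{definition}

\citet{MW-2023} measure the risk of deployment by the largest drop in utility that new opponents can cause.

\begin{definition}[Vulnerability]
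For a mixed profile $s$, a player $i$ and a nonempty set $S'_{-i}\subseteq S_{-i}$, let
\[
\Vul_i(s,S'_{-i})\doteq\sup_{s'_{-i}\in S'_{-i}}\bigl[u_i(s)-u_i(s_i,s'_{-i})\bigr].
\]
\end{definition}

\section{Guarantees via Total Regret}

We first recall the structural properties used by \citet{MW-2023}. Given a graph $(N,E)$, write $j\sim i$ when $j$ is a neighbor of $i$, and let $E_i$ be the set of edges at $i$.

\begin{definition}[Constant-sum polymatrix]\label{def:csp}
A game $\check G=(N,\Rho,\check u)$ is \emph{constant-sum polymatrix} (CSP) if it is given by a graph $(N,E)$ and a two-player constant-sum game on each edge:
\[
\check u_i(\rho)=\sum_{j\sim i}\check u_{ij}(\rho_i,\rho_j),
\qquad
\check u_{ij}(\rho_i,\rho_j)+\check u_{ji}(\rho_j,\rho_i)=c_{ij}.
\]
In particular, $\sum_{k\in N}\check u_k(\rho)$ is a constant $c$. We write $\check G\in\csp_\delta(G)$ if, in addition, $|u_i(\rho)-\check u_i(\rho)|\le\delta$ for all $i$ and $\rho$. Averaging gives the same inequality at mixed profiles.
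\end{definition}

Requiring a constant sum on each edge is the standing convention of \citet[Section~4]{MW-2023}. Appendix~\ref{app:global} shows that their theorem needs it.

\begin{definition}[Subgame stability]
A profile $s$ is \emph{$\gamma$-subgame stable} in $\check G$ if
\[
\check u_{ji}(s'_j,s_i)-\check u_{ji}(s_j,s_i)\le\gamma
\qquad\forall i\in N,\ j\sim i,\ s'_j\in S_j.
\]
The game $\check G$ is \emph{$(\epsilon,\gamma)$-subgame stable} if all of its $\epsilon$-Nash equilibria are $\gamma$-subgame stable.
\end{definition}

\subsection{The Vulnerability Bound}\label{sec:proof}

\begin{theorem}[{\citealp[Theorem~4.9]{MW-2023}}]\label{thm:main}
Let $\mu$ be a CCE of $G$, and let $\check G\in\csp_\delta(G)$ be $(2n\delta,\gamma)$-subgame stable. Then every player $i$ has
\[
\Vul_i(s^\mu,S_{-i})\le|E_i|\gamma+2\delta\le(n-1)\gamma+2\delta.
\]
\end{theorem}

The case $\delta=0$ is their Theorem~4.6, the guarantee for games that are exactly CSP.

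\paragraph{Proof idea.}
We average the total regret in $\check G$ once under $s^\mu$ and once under $\mu$. Equating the results shows that subgame stability applies to $s^\mu$. Whatever $i$ then loses on an edge is gained by a neighbor, and stability caps that gain.

\begin{proof}
Write $s=s^\mu$. Fix a player $j$ and a deviation $t_j\in S_j$, and put $t_k=s_k$ for all $k\ne j$. The total regret in $\check G$ is
\begin{equation}\label{eq:total}
R(\rho)\doteq\sum_{k\in N}\bigl[\check u_k(t_k,\rho_{-k})-\check u_k(\rho)\bigr]
=-c+\sum_{k\in N}\sum_{l\sim k}\check u_{kl}(t_k,\rho_l).
\end{equation}
No term on the right involves more than one coordinate of $\rho$, so $R$ has the same mean under $s$ as under $\mu$. Under $s$, the brackets with $k\ne j$ have mean zero, since $t_k=s_k$. Under the CCE $\mu$, each bracket has mean at most $2\delta$, since it is within $2\delta$ of the corresponding regret in $G$. Hence
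\begin{equation}\label{eq:nash}
\check u_j(t_j,s_{-j})-\check u_j(s)=\E_{\rho\sim s}[R(\rho)]=\E_{\rho\sim\mu}[R(\rho)]\le2n\delta.
\end{equation}
As $j$ and $t_j$ were arbitrary, $s$ is a $2n\delta$-Nash equilibrium of $\check G$, and so it is $\gamma$-subgame stable. Each edge is constant-sum, so for every $s'_{-i}\in S_{-i}$,
\begin{equation}\label{eq:loss}
\check u_i(s)-\check u_i(s_i,s'_{-i})
=\sum_{k\sim i}\bigl[\check u_{ki}(s'_k,s_i)-\check u_{ki}(s_k,s_i)\bigr]\le|E_i|\gamma.
\end{equation}
Replacing $\check u_i$ by $u_i$ on the left costs at most $2\delta$, and $|E_i|\le n-1$.
\end{proof}

If training stops at an $\epsilon$-CCE, each bracket in \eqref{eq:total} has mean at most $\epsilon+2\delta$ under $\mu$. The same proof then gives the same bound whenever $\check G$ is $(n\epsilon+2n\delta,\gamma)$-subgame stable.

\subsection{Comparison With the Original Proof}

Both proofs show that $s^\mu$ is a $2n\delta$-Nash equilibrium of $\check G$, since the stability hypothesis speaks only of such profiles. Both also pass between $G$ and $\check G$ by the triangle inequality. The savings lie in the remaining steps of \citet[Appendix~C]{MW-2023}.

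To reach the Nash property, the original proof invokes a proposition of \citet{Cai-2016} and bounds the best-response value of every player. It sums these bounds, uses the constant sum to remove the payoffs under $\mu$, and uses it again to introduce the payoffs under $s^\mu$. It then isolates one player by arguing that all best-response gaps are nonnegative. Equation~\eqref{eq:nash} replaces this chain with an identity for the one gain that we want. With the choice $t_k=s_k$, the other players' terms vanish, so there is nothing to maximize and no sign argument to make. The constant $c$ enters once, before any expectation is taken.

To finish, the original proof minimizes over the opponents, exchanges the minimum with the sum over edges, and applies a proposition on two-player games to each edge. Equation~\eqref{eq:loss} keeps that edge-by-edge accounting but applies it to a fixed opponent profile. Neither the exchange nor the separate proposition is then needed.

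\subsection{Tightness}

The short argument gives nothing away in its constants.

\begin{proposition}\label{prop:tight}
Let $n\ge3$.
\begin{enumerate}
\item For all $\gamma,\delta\ge0$, some instance of Theorem~\ref{thm:main} has $\Vul_i(s^\mu,S_{-i})=(n-1)\gamma+2\delta$.
\item For all $\delta>0$ and $0\le\epsilon<2n\delta$, there are a game $G$, a CCE $\mu$ of $G$, an $(\epsilon,\epsilon)$-subgame stable $\check G\in\csp_\delta(G)$ and a player $i$ with $\Vul_i(s^\mu,S_{-i})>|E_i|\epsilon+2\delta$.
\end{enumerate}
\end{proposition}

By the second claim, the threshold $2n\delta$ cannot be lowered: the approximation errors of all $n$ players really can accumulate in the deviation of one. The constructions are in Appendix~\ref{app:proofs}.

\section{Vulnerability Against Restricted Opponents}

New opponents may themselves come from self-play, in which case $\check G$ only has to be accurate on a small set of profiles. The end of our proof already covers this situation.

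\begin{corollary}\label{cor:local}
Let $s$ be $\gamma$-subgame stable in a CSP game $\check G$. Suppose that $|u_i-\check u_i|\le\delta$ at $s$ and at $(s_i,s'_{-i})$ for every $s'_{-i}\in S'_{-i}$. Then $\Vul_i(s,S'_{-i})\le|E_i|\gamma+2\delta$.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:loss} holds for any $\gamma$-subgame stable $s$, and its left side evaluates $\check u_i$ only at $s$ and $(s_i,s'_{-i})$.
\end{proof}

Suppose that each player $j$ trains with an algorithm $\mathcal A_j$. Let $S(\mathcal A_j)$ be the set of marginal profiles that $\mathcal A_j$ can produce in self-play, and let $S_j(\mathcal A_j)$ be the set of their $j$th components. Taking $s\in S(\mathcal A_i)$ and $S'_{-i}=\prod_{j\ne i}S_j(\mathcal A_j)$ recovers Theorem~5.3 of \citet{MW-2023}, with one hypothesis made explicit. Their statement assumes accuracy on the match-ups $\prod_jS_j(\mathcal A_j)$, while their proof also uses accuracy at $s$. When all players use the same algorithm, $s$ is itself a match-up. Otherwise accuracy at $s$ has to be assumed, as Appendix~\ref{app:matchups} shows.

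\section{Conclusion}

Self-play produces correlated behavior, and deployment discards the correlation. In a constant-sum polymatrix game this leaves total regret unchanged, and a suitable choice of deviations turns total regret into the gain of a single player. The guarantee of \citet{MW-2023} follows directly, with constants that are optimal for three or more players.

\appendix

\section{A Global Constant Sum Does Not Suffice}\label{app:global}

Subgame stability must be measured in a representation whose edges are constant-sum. Take a path on players $0,1,2$. The two ends have one strategy each, and player $1$ chooses $z\in\{0,1\}$. Let $u_{01}=-z$, $u_{21}=z$ and $u_{10}=u_{12}=0$. The utilities sum to zero overall. No player can change their own payoff on any edge, so every profile is a $0$-subgame stable Nash equilibrium. Yet at $z=0$, player $0$ has vulnerability $1$.

\section{Accuracy on Match-Ups Does Not Suffice}\label{app:matchups}

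Let two players choose from $\{a,b\}$, each receiving $1$ if they agree and $0$ otherwise. Let $\mathcal A_1$ and $\mathcal A_2$ be regret matching \citep{Hart-2000}, defaulting to $a$ and $b$ respectively when no action has positive regret. In self-play they repeat $(a,a)$ and $(b,b)$, so the only match-up is $(a,b)$. The all-zero game agrees with the true game at $(a,b)$, and all of its profiles are $0$-subgame stable. Yet $\Vul_1((a,a),\{b\})=1$.

\section{Omitted Proofs}\label{app:proofs}

In both constructions $N=\{0,\dots,n-1\}$, and every edge of $\check G$ is zero-sum.

\subsection{Proof of Proposition~\ref{prop:tight}, Claim 1}

\begin{proof}
Use the complete graph. Player $0$ has one strategy, and each $j\ge1$ chooses $z_j\in\{0,1\}$. For distinct $j,k\ge1$, let
\[
\check u_{j0}=-\check u_{0j}=\gamma z_j,
\qquad
\check u_{jk}=\frac{\gamma(z_k-z_j)}{n-2}.
\]
No deviation gains more than $\gamma$ on an edge, so every profile is $\gamma$-subgame stable. Define $G$ by $u_0=\check u_0+\delta(1-2z_1)$ and $u_j=\check u_j$ for $j\ge1$. Then $\check G\in\csp_\delta(G)$.

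The terms in $z_j$ cancel in $u_j$, so the point mass at $z=(0,\dots,0)$ is a CCE of $G$. Player $0$ receives $\delta$ there, and receives $-(n-1)\gamma-\delta$ at $z=(1,\dots,1)$. The bound of Theorem~\ref{thm:main} is therefore attained.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}, Claim 2}

\begin{proof}
Use the star with center $0$. Fix a positive integer $m$ and put $b=2n\delta-2(n-1)\delta/m$. Each leaf $k$ chooses $y_k\in\{1,\dots,m\}$. The center chooses a guess $x_k\in\{1,\dots,m\}$ for each leaf, together with a bit $z\in\{0,1\}$. Let
\[
\check u_{0k}=-\check u_{k0}=2\delta\,\mathbf 1[x_k=y_k]+bz\,\mathbf 1[k=1].
\]
Each leaf has a single edge, and the center's edges depend on disjoint components of the center's strategy. Any gain on one edge can thus be realized as a gain in the whole game, so $\check G$ is $(\epsilon,\epsilon)$-subgame stable.

Define $G$ by $u_0=\check u_0+\delta(1-2z)$, by $u_k=-\delta$ for $k\ge2$, and by
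\[
u_1=\begin{cases}
\check u_1-\delta&\text{if $z=1$, or if $x_1\ne y_1$ and $x_2=y_2$,}\\
\check u_1+\delta&\text{otherwise.}
\end{cases}
\]
Since $\check u_k\in\{0,-2\delta\}$ for $k\ge2$, we have $\check G\in\csp_\delta(G)$.

Let $\mu$ draw $y$ uniformly and set $x=y$ and $z=0$. Every leaf receives $-\delta$, both under $\mu$ and after any deviation of their own. The center receives $(2n-1)\delta$ under $\mu$. A fixed deviation $(x,z)$ earns the center
\[
2(n-1)\delta/m+bz+\delta(1-2z),
\]
which is at most $(2n-1)\delta$ for $z=0$ and equal to it for $z=1$. So $\mu$ is a CCE of $G$.

Under $s^\mu$, the vectors $x$ and $y$ are independent and uniform, and $z=0$. Hence
\[
u_1(s^\mu)=-\frac{2\delta}{m}+\delta-\frac{2\delta}{m}\Bigl(1-\frac1m\Bigr)\ge\delta-\frac{4\delta}{m}.
\]
If the center switches to $z=1$, leaf $1$ receives at most $-b-\delta$. Therefore
\[
\Vul_1(s^\mu,S_{-1})\ge b+2\delta-\frac{4\delta}{m}=(2n\delta+2\delta)\Bigl(1-\frac1m\Bigr).
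\]
Since $|E_1|=1$ and $\epsilon<2n\delta$, this exceeds $|E_1|\epsilon+2\delta$ for large $m$.
\end{proof}

\end{document}
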